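# HOW MANY DERIVATIVES DOES VARIABLE LOCATION AND SCALE KERNEL DENSITY ESTIMATION NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jones, McKay and Hu (1994, *Ann. Inst. Statist. Math.*, **46**, 521–535) obtain bias of order $h^6$ by letting each kernel's location and scale depend on the density and two or three of its derivatives. We ask how far the bias can be reduced with $r$ derivatives. We consider all ideal estimators whose locations and scales are smooth functions of $h$ and of these quantities at the datapoint, and we measure bias where the density is smooth and positive. The highest power of $h$ that can be guaranteed is exactly $2\lfloor r/2\rfloor+4$ for the normal kernel and exactly $2r+4$ for the uniform, Epanechnikov and other bounded symmetric beta kernels. For a certain normal scale mixture it is exactly $2\lceil 3r/2\rceil+2$ when $r\ge1$. Among symmetric, rapidly decreasing kernels, one derivative suffices for order $h^6$ precisely when the kurtosis is not 3.

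*Key words and phrases:* Bias reduction, data sharpening, order barrier, Padé approximation, variable bandwidth.

## 1. Introduction

The variable location and scale estimator

$$\tilde f(x)=n^{-1}\sum_{i=1}^n\frac1{hb(X_i)}K\Big\{\frac{x-X_i-ha(X_i)}{hb(X_i)}\Big\}\tag{1.1}$$

of a univariate density $f$, from a random sample $X_1,\dots,X_n$, is a probability density whenever $K$ is. With $a=0$, $b=1$ and symmetric $K$, its bias is of order $h^2$. Letting $a$ and $b$ depend on $f$ can reduce the bias while the variance stays of order $(nh)^{-1}$.

Abramson (1982) took $b=f^{-1/2}$, which gives $O(h^4)$ bias after suitable clipping (McKay (1993)). Samiuddin and El-Sayyad (1990) reached the same order with a shift proportional to $f'/f$. Jones, McKay and Hu (1994), henceforth JMH, combined the two devices and gave four formulae with $O(h^6)$ bias. Two of these use derivatives up to $f''$, and two up to $f'''$. Giné and Sang (2010) proved optimal uniform rates for a plug-in variant of one of them.

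Hall and Minnotte (2002) carried location variation to every order, using $N-3$ derivatives for order $h^N$. The same count appears in Liang's (2025) work on a related Gaussian denoising problem. Iterating the scale correction of JMH uses $N-4$. Thus each of these constructions gains one power of $h$ per derivative. We know of no earlier formula that is more economical, nor of a lower bound.

Every derivative used has to be estimated, and JMH cite this burden as a reason to doubt the usefulness of the higher orders. We therefore ask for the highest order available from $r$ derivatives. The answer depends strongly on the kernel.

| $r$ | 0 | 1 | 2 | 3 | 4 | 5 | general $r\ge1$ |
|---|---|---|---|---|---|---|---|
| normal | 4 | 4 | 6 | 6 | 8 | 8 | $2\lfloor r/2\rfloor+4$ |
| uniform, Epanechnikov, biweight | 4 | 6 | 8 | 10 | 12 | 14 | $2r+4$ |
| $K_*$ of (2.4) | 4 | 6 | 8 | 12 | 14 | 18 | $2\lceil3r/2\rceil+2$ |

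Each entry is attained, and no smooth rule improves on it for all densities. With the normal kernel, then, the formulae of JMH are optimal. With the Epanechnikov kernel the same three derivatives yield $h^{10}$, and with $K_*$ they yield $h^{12}$.

Section 2 states the result precisely. Section 3 gives a closed formula with $O(h^6)$ bias using only $f$ and $f'$, and Section 4 treats general $r$. Like JMH, we study ideal estimators, in which $a$ and $b$ are computed from the true $f$. Our count concerns the derivatives that appear in the formula. The smoothness required of $f$ is a separate matter.

## 2. Basic formulae and conditions

It saves many signs to put $D=-d/dx$ and $u_j=D^j\log f$. A *rule of depth $r$* is a pair of $C^\infty$ functions $a,b$ of $(h,u_0,\dots,u_r)$, defined near $\{0\}\times\mathbb R^{r+1}$, with $a=0$ and $b>0$ at $h=0$. In the notation of JMH, $a=hG$ and $b=1/\gamma$. We assume the following.

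C(I) $K$ is a symmetric probability density with variance 1, and $(1+|z|)^lK(z)$ is bounded for every $l$.

C(II) $f$ is positive and infinitely differentiable near the point $x_0$ of interest.

C(III) The rule is used for $X_i$ in a small neighbourhood of $x_0$. Elsewhere it is clipped in any way that keeps $a$, $b$ and $1/b$ uniformly bounded.

Let $Z$ have density $K$, put $\tau_k=EZ^k$, and let $m(s)=\sum\tau_ks^k/k!$, regarded as a formal series. The variance of $\tilde f(x_0)$ is at most a constant times $(nh)^{-1}E\tilde f(x_0)$. The bias has the asymptotic expansion

$$E\tilde f-f\sim hD\Phi,\qquad \Phi=\sum_{k\ge1}\frac{(hD)^{k-1}}{k!}\{f\,E(a+bZ)^k\}.\tag{2.1}$$

This is the formula of Hall (1990), McKay (1993) and JMH; see Proposition A.1.

A rule has *order $N$* if its bias at $x_0$ is $O(h^N)$ for every density satisfying C(II). Any finite list of values $u_j(x_0)$ can occur. Order $N$ therefore means that the coefficients of $h^0,\dots,h^{N-2}$ in $\Phi$ are constant functions of the $u_j$. Let $N(r,K)$ be the supremum of the orders of rules of depth $r$.

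We shall often rescale $h$ so that $b=1$ at the origin, and expand formally in $h,u_0,u_1,\dots$. The monomial $u_{j_1}\cdots u_{j_p}$ has *degree* $p$, *weight* $\sum j_i$ and *depth* $\max j_i$. The part of a series of degree $p$ is indicated by a subscript $p$. Write

$$\Psi(a,b;s)=\frac{e^{as}m(bs)-1}{s}=\sum_{i,j\ge0}\psi_{ij}(s)a^i(b-1)^j.\tag{2.2}$$

Here $\psi_{00}=(m-1)/s$, and otherwise $\psi_{ij}=s^{i+j-1}m^{(j)}/(i!\,j!)$. In particular $\psi_{10}=m$ and $\psi_{01}=m'$. Then

$$\Phi=\sum_{i,j\ge0}\psi_{ij}(hD)\{e^{u_0}a^i(b-1)^j\}.\tag{2.3}$$

Lastly, define

$$K_*(z)=\int_0^1(4\pi t)^{-1/2}e^{-z^2/(4t)}\,dt,\qquad\text{for which}\quad m(s)=\frac{e^{s^2}-1}{s^2}.\tag{2.4}$$

This unimodal kernel satisfies C(I) and has $\tau_4=4$.

**THEOREM 2.1.** *Assume* C(I)–C(III).

(a) *If $K$ is normal, then $N(r,K)=2\lfloor r/2\rfloor+4$.*

(b) *If $m(s)=\prod_{k=1}^\infty(1+\lambda_ks^2)$, with all $\lambda_k>0$ and $\sum\lambda_k<\infty$, then $N(r,K)=2r+4$.*

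(c) *For $r\ge1$, $N(r,K_*)=2\lceil3r/2\rceil+2$.*

(d) *For every $K$, $N(0,K)=4$. Also $N(1,K)=6$ if $\tau_4\ne3$, and $N(1,K)=4$ if $\tau_4=3$. For $r\ge1$,*
$$2\lfloor r/2\rfloor+4\le N(r,K)\le2\cdot3^r.$$

Part (b) covers the rescaled kernels proportional to $(1-z^2)_+^\kappa$, $\kappa\ge0$, by the product formula for Bessel functions (Watson (1944), Section 15.41). It also covers their convolutions, such as the triangular kernel.

## 3. Achieving $O(h^6)$ bias with one derivative

Take $a=hA$ and $b=1/\{\alpha(1+h^2\beta)\}$. As in JMH, (2.1) gives the bias, up to $O(h^6)$, as

$$h^2\Big\{\tfrac12(\alpha^{-2}f)''-(Af)'\Big\}+h^4\Big\{\tfrac{\tau_4}{24}(\alpha^{-4}f)^{iv}-\tfrac12(\alpha^{-2}Af)'''+\tfrac12(A^2f)''-(\alpha^{-2}\beta f)''\Big\}.$$

For $\tau_4\neq3$, choose

$$q=\frac{6-\tau_4}{4(\tau_4-3)},\qquad\alpha=f^{-q},\qquad A=(q+\tfrac12)f^{2q-1}f',\qquad\beta=\tfrac12\alpha^2A^2.\tag{3.1}$$

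The $h^2$ term vanishes because $Af=\frac12(f^{1+2q})'$. The first two $h^4$ terms cancel because $\tau_4(1+4q)=12(q+\frac12)$, and the last two cancel by the choice of $\beta$. So (3.1) has depth 1 and order 6.

The leading bandwidth is $hf^{-7/8}$ for the uniform kernel and $hf^{-9/8}$ for the Epanechnikov kernel. In both cases the data move away from the modes. For $K_*$ the bandwidth is $hf^{1/2}$, which reverses Abramson's law.

## 4. Achieving the highest order with $r$ derivatives

### 4.1 *The normal kernel*

For any $K$, the scale correction of JMH can be iterated. Put $j=\lfloor r/2\rfloor$, $a=0$ and $b^2=f^{-1}(1+h^2c_1+\dots+h^{2j}c_j)$. Then

$$\Phi=hD\sum_{k\ge1}\frac{\tau_{2k}}{(2k)!}(hD)^{2k-2}(fb^{2k}).$$

The sum begins with the constant $\frac12$. Its $h^{2i}$ coefficient is $c_i/2$ plus an expression in $f,c_1,\dots,c_{i-1}$ which, inductively, has depth at most $2i$. Choosing each $c_i$ to cancel that expression gives order $2j+4$.

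Now let $K$ be normal, and take any rule of depth $r$ and order $N$. Write $a_1=P(D)u_0$ and $b_1=Q(D)u_0$, where $P,Q$ have degree at most $r$ and coefficients depending on $h$. Put $\delta_0=ha_0=O(h^2)$ and $\sigma_0=hb_0\sim h$. The part of $\Phi$ of degree one is $(\Psi+P\Psi_a+Q\Psi_b)u_0$, with $\Psi$ and its partial derivatives evaluated at $(a_0,b_0;hD)$. Write $\xi$ for $D$ and multiply by $h\xi$. This gives

$$1+h\xi P(\xi)+h\sigma_0\xi^2Q(\xi)\equiv\exp(-\delta_0\xi-\sigma_0^2\xi^2/2)\pmod{h^N}.$$

The left side has degree at most $r+2<2j+4$ in $\xi$. On the right, the coefficient of $\xi^{2j+4}$ is of exact order $h^{2j+4}$. Hence $N\le2j+4$, which proves (a).

### 4.2 *Beta kernels and their relatives*

The normal kernel does badly because $m'=sm$, so that a small change of scale duplicates a change of location. To describe the opposite situation, call $K$ *regular* if, for each $d\ge0$ and all polynomials $P,Q$,

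$$\deg P,\deg Q\le d\quad\text{and}\quad Pm+Qm'=O(s^{2d+2})\quad\Longrightarrow\quad P=Q=0.\tag{4.1}$$

This is a normality condition of the kind used in Padé approximation. By counting dimensions, such a $Pm+Qm'$ can then match any given series up to $O(s^{2d+2})$. The kernels in (b) and (c) are regular by Proposition A.3.

We first show that every regular kernel has $N(r,K)\ge2r+4$. Put $y_j=(hf^q)^ju_j$ for $j\ge1$, and consider

$$a=f^qL(y),\qquad b=f^qS(y).\tag{4.2}$$

Here $L$ has only odd weights, $S$ has only even weights, and $S(0)=1$. For a monomial $Y(y)$ of weight $w$,

$$hD(f^{1+kq}Y)=f^{1+(k-1)q}\Big\{\sum_jy_{j+1}\frac{\partial Y}{\partial y_j}+(1+kq+wq)y_1Y\Big\}.$$

Hence $\Phi=f^{1+q}\varphi(y)$, where $\varphi$ has only odd weights. If $\varphi$ has no weights below $\ell$, the rule has order $\ell+1$.

The last term in braces raises the degree. So, reading $y_j$ as $u_j$,

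$$\varphi_p=m(D)L_p+m'(D)S_p+T_p\qquad(p\ge2),\tag{4.3}$$

where $T_p$ depends only on $q$ and the parts of $L,S$ of lower degree. In degree one, write $L_1=P(D)u_0$ and $qu_0+S_1=Q(D)u_0$. Then (2.3) gives $\varphi_1=(\psi_{00}+Pm+Qm')(D)u_0$.

Choose $P,Q$ of degree at most $r$ so that $\psi_{00}+Pm+Qm'=O(s^{2r+2})$. Taking the odd part of this relation, we may suppose that $P$ is odd and $Q$ is even. This fixes $q=Q(0)$, $L_1$ and $S_1$.

For $p\ge2$, Proposition A.2 gives $T_p=\sum_MC_M(D)M$. The sum is over monomials $M$ of degree $p$, free of $u_0$, whose highest variable occurs at least twice. If $M$ has depth $\mu$ and weight $w$, then

$$w\ge2\mu+p-2.$$

For $\mu\le r$, choose $P_M,Q_M$ of degree at most $r-\mu$ such that

$$P_Mm+Q_Mm'+C_M=O(s^{2(r-\mu)+2}).$$

Set $L_p=\sum P_M(D)M$ and $S_p=\sum Q_M(D)M$. Discard any terms of the wrong parity, since they contribute only even weights. The resulting polynomials have depth at most $r$.

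What remains of the $M$ component has weight at least $w+2(r-\mu)+2\ge2r+p$. Components with $\mu>r$ already satisfy this bound. We have shown that, whatever was chosen in lower degrees,

$$L_p,S_p\text{ of depth at most }r\text{ can be chosen so that }\varphi_p\text{ has no weight below }2r+p.\tag{4.4}$$

Only finitely many degrees need correcting, because $\varphi_p$ never has a weight below $p$. All remaining weights are odd and at least $2r+2$. The rule therefore has order $2r+4$.

For the barrier in (b), suppose that some rule has order $2r+5$. Proposition A.4, with $\omega=1$, supplies $P,Q$ of degree at most $r$ such that

$$\psi_{00}+Pm+Qm'=O(s^{2r+4}).\tag{4.5}$$

Again we may take $P$ odd and $Q$ even. Put $t=-s^2$. Let $\nu$ be the measure that has mass $\lambda_k$ at $\lambda_k$ for each $k$, and let $\nu_i$ be its moments. Then

$$\frac{m'}m=2s\sum_{i\ge0}\nu_it^i,\qquad\frac1m=\prod_k(1-\lambda_kt)^{-1}=\sum_{i\ge0}H_it^i,\tag{4.6}$$

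say. With $g=\lfloor r/2\rfloor$, write $-2Q=\sum_{j\le g}c_jt^j$ and $\pi(\lambda)=\sum c_j\lambda^{g-j}$. Multiply (4.5) by $s/m$. Since $sP$ has degree at most $r-g$ in $t$,

$$H_{r-g+1+i}=\int\lambda^i\pi(\lambda)\,\lambda^{r-2g}\nu(d\lambda),\qquad i=0,\dots,g+1.\tag{4.7}$$

Let $\prod_{j=1}^{g+1}(\lambda-\eta_j)$ be the monic orthogonal polynomial of degree $g+1$ for $\lambda^{r-2g}\nu(d\lambda)$. Combine the equations (4.7) using its coefficients. The right side vanishes because $\deg\pi\le g$. The left side is the coefficient of $t^{r+2}$ in

$$\prod_{j=1}^{g+1}(1-\eta_jt)\prod_k(1-\lambda_kt)^{-1}.\tag{4.8}$$

The zeros $\eta_j$ are simple and positive. The measure has mass strictly between consecutive zeros, and beyond the largest (Szegő (1975), Sections 3.3 and 3.41). So each $\eta_j$ can be paired with its own $\lambda_k>\eta_j$. Each quotient $(1-\eta_jt)/(1-\lambda_kt)$ then has positive coefficients, and hence so does (4.8). This contradiction proves (b).

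### 4.3 *A normal scale mixture*

By (4.4), the errors of lowest weight come from the lowest degrees. For $K_*$ those degrees can be removed completely.

Differentiating (2.4) gives

$$\psi_{00}=sm-\tfrac12m',\qquad sm''=4sm+(2s^2-3)m'.$$

With $\theta=s\,d/ds$, it follows that

$$\theta(Pm+Qm')=(\theta P+4sQ)m+\{sP+\theta Q+(2s^2-3)Q\}m'.$$

For $(i,j)\ne(0,0)$ we have $(j+1)\psi_{i,j+1}=(\theta-i-j+1)\psi_{ij}$. Start from $\psi_{i0}=s^{i-1}m/i!$ and $\psi_{01}=m'$. Induction gives $\psi_{ij}=P_{ij}m+Q_{ij}m'$ with

$$\deg P_{ij}\le i+2j-1,\qquad\deg Q_{ij}\le i+2j-2\qquad((i,j)\ne(0,0)).\tag{4.9}$$

The first inequality is strict when $j\ge1$. Put $P_{00}=s$ and $Q_{00}=-\frac12$. On setting $h=1$ formally, (2.3) becomes $\Phi=m(D)U+m'(D)V$, where

$$U=\sum_{i,j}P_{ij}(D)\{e^{u_0}a^i(b-1)^j\},\qquad V=\sum_{i,j}Q_{ij}(D)\{e^{u_0}a^i(b-1)^j\}.\tag{4.10}$$

Call a pair of series *light* if, for every $p\ge1$, their parts of degree $p$ have weights at most $2p-1$ and $2p-2$ respectively. If $(a,b)$ is light, the part of $e^{u_0}a^i(b-1)^j$ of degree $p$ has weight at most $2p-i-2j$. By (4.9), $(U,V)$ is then light.

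We construct a light pair $(L,S)$ with $\varphi=0$. Begin with $q=\frac12$, $L_1=-y_1$ and $S_1=0$, so that $\varphi_1=0$. Suppose that $\varphi_1=\dots=\varphi_{p-1}=0$, with the parts of $L,S$ of degree $p$ and above provisionally zero. Expanding (4.2) only multiplies monomials by powers of $u_0$, so $(a,b)$ is light. Comparing parts of degree $p$ gives

$$T_p=m(D)U_p+m'(D)V_p.$$

The operator $\partial/\partial u_0$ commutes with $D$ and annihilates $T_p$. By Proposition A.2 and (4.1), it therefore annihilates both $U_p$ and $V_p$. The same independence of $m$ and $m'$ shows that $U_p$ has odd weights and $V_p$ even weights. We may thus take $L_p=-U_p$ and $S_p=-V_p$, which completes the induction. Denote the resulting formal series (4.2), at $h=1$, by $a^*,b^*$.

A monomial of degree $p$ that is free of $u_0$ and has weight at most $2p-1$ has depth at most $p$. So a rule of depth $r$ can use these $L_p,S_p$ for all $p\le r$. For $p>r$ we use (4.4). All surviving weights are then odd and at least $3r+1$, and the order is $2\lceil3r/2\rceil+2$.

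The barrier rests on one coefficient of $a^*$. Let $\zeta$ collect the terms of $a^*$ of degree $p$ and weight $2p-1$, over all $p$. For $(a^*,b^*)$ every $U_p$ vanishes. The terms of top weight in (4.10) therefore give

$$u_1+\sum_{i\ge1}D^{i-1}(\zeta^i)/i!=0.$$

By Lagrange's formula, the formal inverse of $x\mapsto x+\zeta(x)$ is $x\mapsto x-\sum_{i\ge1} D^{i-1}(\zeta^i)/i!$. Thus $x+\zeta$ and $x+u_1$ are mutually inverse. A second use of the formula yields

$$\zeta=-\sum_{p\ge1}D^{p-1}(u_1^p)/p!.\tag{4.11}$$

Suppose now that a rule of depth $r\ge1$ has order $N>2\lceil3r/2\rceil+2$. Take $\bar a,\bar b$ from Proposition A.4 with $\omega=r$, and work modulo the ideal $I_r$ of the Appendix. Suppose that $(\bar a,\bar b)$ and $(a^*,b^*)$ agree below degree $p$. Let $M\notin I_r$ be a reduced monomial of degree $p$, depth $\mu$ and weight $w$. The $M$ components $P,Q$ of the two differences satisfy

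$$Pm+Qm'=O(s^{N-1-w}).\tag{4.12}$$

For $p\le r$, both $P$ and $Q$ have degree at most $r-\mu$, while $N-1-w\ge2(r-\mu)+2$. They vanish by (4.1). The two pairs therefore agree through degree $r$.

We may now apply (4.12) to $M=u_1^{r+1}$, which is not in $I_r$. The $M$ components of $\bar a$, $\bar b$ and $b^*$ have degree at most $r-1$. That of $a^*$ has degree exactly $r$, by (4.11). So $\deg P=r>\deg Q$.

If $r$ is odd, then $N-1-w\ge2r+2$, contrary to (4.1). If $r$ is even, then $N-1-w\ge2r+1$, so the even part of $Pm+Qm'$ is $O(s^{2r+2})$. The even part of $P$ is nonzero, and (4.1) is again contradicted. This proves (c).

### 4.4 *Arbitrary kernels*

The general lower bound in (d) was obtained in Subsection 4.1. For the upper bounds we use the classical fact that a total derivative is affine in its highest variable.

Take a rule of depth $r$ and order $N$, and work modulo $h^N$. Put $\delta=ha$, $v=h^2b^2$, $R_k=h^kE(a+bZ)^k$ and

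$$W_k=\sum_{j>k}D^{j-k-1}(fR_j)/j!,\qquad\text{so that}\qquad fR_k/k!=W_{k-1}-DW_k.$$

Now $W_0=h\Phi$ is constant. Inductively, $DW_k$ has depth at most $r$. Hence $W_k$ has depth at most $r-1$, and is constant if $r=0$. Also

$$W_1=\tfrac12h^2fb^2+O(h^3),\qquad W_3=\tfrac1{24}\tau_4h^4fb^4+O(h^5).\tag{4.13}$$

Since $fb^2$ and $fb^4$ cannot both be constant at $h=0$, we have $N(0,K)=4$.

For $r\ge1$, each $R_k$ is affine in $u_r$. Write a dot for $\partial/\partial u_r$. The first four $R_k$ are $\delta$, $\delta^2+v$, $\delta^3+3\delta v$ and $\delta^4+6\delta^2v+\tau_4v^2$. Setting their second derivatives to zero gives, in turn,

$$\ddot\delta\equiv0,\qquad\ddot v\equiv-2\dot\delta^2,\qquad\dot\delta\dot v\equiv0,\qquad\tau_4\dot v^2\equiv2(\tau_4-3)v\dot\delta^2.\tag{4.14}$$

Differentiating the third relation gives $\dot\delta^3\equiv0$, and multiplying the fourth by $\dot v$ gives $\dot v^3\equiv0$. Replacing $u_r$ by zero thus changes $\delta$ and $v$ by $O(h^{\lceil N/3\rceil})$. It produces a rule of depth $r-1$ and order $\lceil N/3\rceil$. Hence $N(r,K)\le3N(r-1,K)$.

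Suppose that $r=1$ and $N\ge7$. Then $\dot\delta=O(h^3)$, and (4.14) gives $\dot v=O(h^4)$, so that $\dot R_3=O(h^5)$. But $f\dot R_k/k!\equiv-\partial W_k/\partial u_0$. Both leading coefficients in (4.13) are therefore constant, which is impossible. So $N(1,K)\le6$ and $N(r,K)\le2\cdot3^r$.

Section 3 attains order 6 when $\tau_4\neq3$. When $\tau_4=3$, the conditions for order 5 are the same as for the normal kernel, and (a) excludes them. This proves (d).

Two matters remain open. For $r\ge2$ we have placed $\sup_KN(r,K)$ only between $2\lceil3r/2\rceil+2$ and $2\cdot3^r$, and we suspect that the smaller value is near the truth. We have also not studied pilot estimation or small samples, for which (3.1) would be the natural rule to try first.

## Appendix

We begin with the bias expansion, which we need to all orders. The use of test functions to identify its coefficients follows JMH.

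**PROPOSITION A.1.** *Under* C(I)–C(III), *the expansion* (2.1) *holds at $x_0$ to every order.*

PROOF. Let $\chi$ be a smooth cutoff, equal to 1 near $x_0$ and supported inside the neighbourhood where the rule is used. By C(I) and C(III), the contributions to $E\tilde f(x_0)$ from $(1-\chi)f$ and from $|Z|>h^{-1/2}$ are smaller than any power of $h$.

For $|z|\le h^{-1/2}$ and $0\le t\le h$, put $c=a+bz$. Let $g_t$ be the density of the image of $\chi f$ under $x\mapsto x+tc(x)$. The $x$ derivatives of $c/(1+|z|)$ are bounded uniformly in $h$ and $z$, and $t(1+|z|)\to0$. So the map is a diffeomorphism for small $h$, and $\partial_t^lg_t=O\{(1+|z|)^l\}$. Integration against a test function shows that $\partial_t^kg_t=D^k(\chi fc^k)$ at $t=0$. Apply Taylor's formula in $t$, set $t=h$, and integrate against $K(z)$. □

Next we need a normal form under integration by parts, familiar from the study of conservation laws (Kruskal *et al.* (1970)). A monomial is *reduced* if it is $u_0$ or its highest variable occurs at least twice. The *residual weight* of a monomial is the sum of its indices after the two largest have been removed, and is zero in degree at most two. For a reduced $M$ of depth $\mu$ and weight $w$, it equals $w-2\mu$. For $\omega\ge1$, let $I_\omega$ be the span of the monomials of residual weight at least $\omega$.

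**PROPOSITION A.2.** *The $D^kM$, with $M$ reduced and $k\ge0$, form a basis of the polynomials without constant term. Moreover:*

(i) *those with $\mu+k\le r$ span the polynomials of depth at most $r$;*

(ii) *in each degree $p\ge2$, those with $M$ free of $u_0$ span the polynomials free of $u_0$;*

(iii) *those with $M\in I_\omega$ span $I_\omega$, which is an ideal closed under $D$.*

PROOF. Order the monomials of a given degree and weight lexicographically, listing their indices in decreasing order. The leading monomial of $D^kM$ is obtained from $M$ by replacing one $u_\mu$ with $u_{\mu+k}$. Every nonconstant monomial arises in this way exactly once, so we have a basis.

Adding a factor or raising an index cannot lower the residual weight. So $I_\omega$ is an ideal closed under $D$. Each subspace in (i)–(iii) is spanned by monomials and contains the listed $D^kM$. The leading monomials of those $D^kM$ exhaust the monomials of the subspace. □

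A series of degree $p\ge1$ is thus uniquely of the form $\sum_MC_M(D)M$. We call the power series $C_M$ its *$M$ component*. A power series in $D$ acts on components by multiplication.

**PROPOSITION A.3.** *The kernels in Theorem* 2.1(b) *and* (c) *are regular.*

PROOF. Suppose that $Pm+Qm'=O(s^{2d+2})$, with $\deg P,\deg Q\le d$.

For (b) we use the usual argument for Stieltjes series. Divide by $m$, use (4.6), and separate parities. For $\epsilon=0,1$, write the corresponding part of $Q$ as $s^\epsilon\sum_{j\le g}c_jt^j$, where $g=\lfloor(d-\epsilon)/2\rfloor$. Put $\pi(\lambda)=\sum c_j\lambda^{g-j}$. After removal of a factor $s$ when $\epsilon=0$, the polynomial $P$ does not contribute to the coefficients of $t^{d-g},\dots,t^d$. Their vanishing gives

$$\int\lambda^i\pi(\lambda)\,\lambda^{d-\epsilon-2g}\nu(d\lambda)=0,\qquad i=0,\dots,g.$$

Hence $\int\pi^2\lambda^{d-\epsilon-2g}\,d\nu=0$. Since $\nu$ has infinitely many positive atoms, $\pi=0$. So $Q=0$, and then $P=0$.

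For $K_*$,

$$s^3(Pm+Qm')=\{sP+2(s^2-1)Q\}e^{s^2}-(sP-2Q)=O(s^{2d+5}).$$

The even part has the form $F(z)e^z-G(z)$, with $z=s^2$ and $d+3$ polynomial coefficients in all. It therefore solves a homogeneous constant-coefficient differential equation of order $d+3$. It is also $O(z^{d+3})$, so it vanishes identically. The odd part divided by $s$ has $d+2$ coefficients and is $O(z^{d+2})$, so it too vanishes. Both polynomials in the display are thus zero, whence $P=Q=0$. □

Our last proposition shows that the arbitrary dependence of a rule on $h$ may be removed in the components that concern us.

**PROPOSITION A.4.** *Let $K$ be regular, and suppose that some rule of depth $r$ has order $N\ge2r+2+\omega$, where $\omega\ge1$. Then there are formal series $\bar a,\bar b$ in $u_0,\dots,u_r$, with constant terms $0$ and $1$, for which* (2.3) *at $h=1$ has, modulo $I_\omega$, no terms of weight below $N-1$.*

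PROOF. Expand the rule as in Section 2 and work modulo $I_\omega$. Say that $h^i$ times a monomial of weight $w$ has *excess* $w-i$. Excess adds under multiplication and is preserved by $hD$.

We claim that $a$ and $b$ have no terms of positive excess. Otherwise, let $p\ge1$ be the first degree containing one. Let $e>0$ be the largest excess in that degree, which exists because weights there are at most $pr$. By (2.3), the part of $\Phi_p$ of excess $e$ is obtained by applying $m(hD)$ and $m'(hD)$ to the corresponding parts of $a_p$ and $b_p$. Its terms along a reduced $M\notin I_\omega$ have the form

$$h^{w-e}(Pm+Qm')(hD)M,\qquad\deg P,\deg Q\le r-\mu.$$

Order $N$ forces $Pm+Qm'=O(s^{N-1-w+e})$. Since $w\le2\mu+\omega-1$, we have $N-1-w\ge2(r-\mu)+2$. So $P=Q=0$ for every such $M$, contradicting the choice of $e$.

Let $\bar a,\bar b$ be the parts of $a,b$ of excess zero, with $h$ set to 1. By the claim, they determine the part of $\Phi$ of excess zero. In that part the weight equals the power of $h$, and the result follows. □
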